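\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Optimality and rigidity of landmark diffusion]{Optimality and rigidity of landmark diffusion: the whole Laplace spectrum from arbitrary landmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
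Landmark diffusion makes spectral embedding scalable by forcing a random walk on the data to pass through $m$ landmarks. We determine how much of the Laplace spectrum of a $d$-dimensional manifold survives. With a Gaussian kernel and row normalization, the resolvent of the walk is accurate to second order in the fill distance of the landmarks, in operator norm and for every sufficiently small bandwidth. No density, design or separation is required of the landmarks. For well-spread landmarks the error over the whole spectrum is $\mathcal O(m^{-2/d})$, which no method of rank $m$ can improve, and $k$ eigenvalues need only $\mathcal O(k)$ landmarks. We also prove a converse. Among all radial kernels and power normalizations, including Roseland, this is the only scheme that is consistent for all well-spread landmarks at a bandwidth comparable to their spacing. Finally, from $n$ samples we obtain the rate $n^{-2/(d+2)}+n^{-1/2}$, up to logarithms. High dimensional noise enters this rate additively, and with clean landmarks the ambient dimension does not enter at all.
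\end{abstract}

\maketitle

\section{Introduction}

Spectral embedding algorithms, such as the diffusion map \cite{CL}, describe a point cloud by the eigenvectors of a random walk. When the points lie on a manifold, the walk approximates a Laplace operator, whose spectrum encodes the geometry. The price is an $n\times n$ matrix. Landmark diffusion avoids it by letting the walk step from a data point to one of $m\ll n$ landmarks and back.

Shen and Wu \cite{SW} proved spectral convergence for one such algorithm, Roseland. Their landmarks are random, their density is designed from the data density, and each kernel neighborhood must contain a growing number of them. They leave open the design of the landmarks and the optimal rate, and they observe that the normalization matters. Behind these issues is one question: how much is lost by passing through $m$ landmarks? The walk has rank at most $m$, so it can see at most $m$ eigenvalues. We show that one classical normalization sees a fixed fraction of that number, wherever the landmarks are, provided they cover the manifold evenly.

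\subsection{Related work -- scalability}

The scheme we study is the anchor graph \cite{LHC,CC} with a Gaussian kernel and without truncation to a few nearest anchors. The algorithm is therefore not new. For Roseland, optimizing the bound in \cite{SW} gives the rate $m^{-3/(16d+22)}$, up to logarithms, for finitely many eigenvalues. Marshall and Coifman \cite{MC} and Yeh et al.\ \cite{YWWT} give normalizations that remove a smooth landmark density from the limit. These analyses treat sums over landmarks as approximate integrals, which is not possible when a kernel neighborhood contains only a few landmarks. Burago, Ivanov and Kurylev \cite{BIK} handle graphs on arbitrary nets, but need volume weights and a bandwidth much larger than the spacing.

For the full graph Laplacian, the best rate we know of in the literature is $n^{-2/(d+4)}$ \cite{GLV,Di}. Divol \cite{Di} also controls the sampling error of isolated eigenvalues up to the frequency set by the bandwidth. On a known manifold, estimators that do not use graphs achieve faster rates \cite{CD}.

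Several ingredients of our proofs come from elsewhere. The covariance formula for the gradient of a Gaussian average is used in \cite{MC}. The matrix we analyze is, up to scaling, the Hessian of the semi-discrete entropic transport functional \cite{MT}. As the bandwidth tends to zero it formally becomes the two-point finite volume scheme on the Voronoi cells. Lemma \ref{lem:smooth} adapts the translation estimate for that scheme \cite{EGH}, using the geodesic flow as in \cite{BIK}. Cancellation of first order errors between neighboring cells is the source of the superconvergence results in \cite{DN}.

\subsection{Related work -- robustness}

The usual approach compares the noisy affinity matrix with the clean one \cite{EW,SW,LCK,ChL}. Once the part of the noise that the normalization cancels is removed, the rest must be small relative to the bandwidth, and the ratio appears in the error. The bound of \cite{SW} contains the noise level divided by $\epsilon^{2d+1}$, where $\sqrt\epsilon$ is the kernel width, and it grows with the ambient dimension even for clean landmarks. Ageev and Aizenbud \cite{AA} bound the eigenvalue error by the ratio of the displacement to the kernel width. They allow the noise to depend on the clean points, which we do not.

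\subsection{Our contribution}

Theorem \ref{thm:main} bounds the error of the resolvent, and hence of all eigenvalues at once, for every landmark set and every bandwidth. For well-spread landmarks it matches the best possible error at rank $m$, with no logarithmic loss. Theorem \ref{thm:rigid} shows that this insensitivity to the landmarks characterizes the Gaussian kernel and row normalization. Theorem \ref{thm:noise} extends Theorem \ref{thm:main} to finitely many noisy samples. The noise may change every affinity by a constant factor without changing the rate.

\subsection{Organization of the paper}

Section \ref{sec:alg} describes the algorithm. Sections \ref{sec:asym} and \ref{sec:noise} state the results, and Section \ref{sec:disc} discusses their limits. The proofs are in the appendices.

\section{Summary of the algorithm}\label{sec:alg}

\subsection{Gaussian landmark diffusion}

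Take data $x_1,\dots,x_n$, landmarks $\cY=\{y_1,\dots,y_m\}$ and a bandwidth $\epsilon>0$. Set
\begin{equation}\label{eq:pi}
\pi_j(x)=\frac{e^{-|x-y_j|^2/2\epsilon}}{\sum_{l=1}^m e^{-|x-y_l|^2/2\epsilon}},\qquad Z_{ij}=\pi_j(x_i),\qquad \hat\nu_j=\frac1n\sum_{i=1}^nZ_{ij}.
\end{equation}
The \emph{landmark Laplacian} is the $m\times m$ matrix
\[
\hat\cL=\epsilon^{-1}\big(1-\operatorname{diag}(n\hat\nu)^{-1}Z^\top Z\big).
\]
An eigenvector $v$ of $\hat\cL$ gives the embedding coordinate $Zv$ on the data. Both come from the singular value decomposition of the thin matrix $Z\operatorname{diag}(n\hat\nu)^{-1/2}$.

\subsection{Relationship with Roseland}\label{sec:family}

More generally, take a kernel $K$ and $\alpha\in\R$. Give the edge between a point $x$ and the landmark $y_j$ the weight
\[
K(|x-y_j|/\sqrt\epsilon)\deg(x)^{-\alpha},\qquad \deg(x)=\sum_{j}K(|x-y_j|/\sqrt\epsilon).
\]
The \emph{$(K,\alpha)$-scheme} steps from $x$ to a landmark with probability proportional to this weight. It then steps to a data point, drawn from the data distribution multiplied by the weight. The algorithm above is the Gaussian case with $\alpha=1$. Roseland multiplies the weights with $\alpha=0$ by the total affinity of $y_j$ to the data. For the uniform distribution on a flat torus this factor is constant, so there Roseland is the case $\alpha=0$.

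\section{Asymptotic behavior under the manifold setup}\label{sec:asym}

In this section the data are replaced by their distribution, which isolates the effect of the landmarks.

\subsection{Manifold model}

Let $M\subset\R^D$ be a smooth, compact, connected $d$-dimensional submanifold without boundary. Let $\mu=p\,dV$ be a probability measure with a smooth positive density. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$, and let
\[
L=-\Delta-\nabla\log p\cdot\nabla
\]
have eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and orthonormal eigenfunctions $u_k$. For uniform data, $L$ is the Laplace--Beltrami operator. Unless stated otherwise, constants $C,c>0$ depend only on $M$ and $p$, and $C_k,c_k$ may also depend on $k$.

Let $\cY\subset M$. Write $\E_x$, $\Var_x$ and $\Cov_x$ for moments of a random index with law $\pi(x)$. For $v,v'\in\R^m$ define
\begin{equation}\label{eq:forms}
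\langle v,v'\rangle_\nu=\int\E_x[vv']\,d\mu=\sum_j\nu_jv_jv'_j,\qquad
\cE(v,v')=\frac1\epsilon\int\Cov_x(v,v')\,d\mu,
\end{equation}
where $\nu_j=\int\pi_j\,d\mu$. Define $\cL$ by $\langle\cL v,v'\rangle_\nu=\cE(v,v')$. With the empirical measure in place of $\mu$, this gives $\hat\cL$.

\begin{definition}
The fill distance of $\cY$ is $h=\max_{x\in M}\dist(x,\cY)$. List the eigenvalues of $\cL$ as $\lambda_0(\cL)\le\dots\le\lambda_{m-1}(\cL)$, and put $\lambda_k(\cL)=\infty$ for $k\ge m$. The spectral error is
\[
\Err(\cL)=\sup_{k\ge0}\Big|\frac1{1+\lambda_k(\cL)}-\frac1{1+\lambda_k}\Big|.
\]
\end{definition}

Let $Rf=(f(y_j))_{j=1}^m$ be the restriction of $f$ to the landmarks. The resolvent of $L$, truncated at frequency $1/r$ and sampled at the landmarks, is the matrix
\[
\mathsf G_rv=\sum_{k:\,1+\lambda_k\le r^{-2}}\frac{\langle Ru_k,v\rangle_\nu}{1+\lambda_k}\,Ru_k .
\]

\subsection{Spectral convergence}

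\begin{theorem}[Convergence of the whole spectrum]\label{thm:main}
Let $\cY\subset M$ be any set of $m$ points and let $\epsilon>0$. Put $r^2=h^2+\epsilon(1+\log m)$.
\begin{enumerate}
\item[(i)] We have $\Err(\cL)\le Cr^2$.
\item[(ii)] If $r^2\le c$, then $\|(1+\cL)^{-1}-\mathsf G_r\|\le Cr^2$ in the operator norm of $\ell^2(\nu)$.
\item[(iii)] If $r^2\le c_k$, then every unit eigenvector $v$ of $\cL$ with eigenvalue $\lambda_k(\cL)$ satisfies $\|v-Ru\|_\nu\le C_kr^2$ for some unit eigenfunction $u$ of $L$ with eigenvalue $\lambda_k$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. There is no lower bound on $\epsilon$, and eigenvalues may be multiple.

\begin{corollary}[Optimality]\label{cor:opt}
Suppose $h\le Am^{-1/d}$ and $\epsilon(1+\log m)\le m^{-2/d}$. Then, with constants that also depend on $A$,
\[
c\,m^{-2/d}\le\Err(\cL)\le Cm^{-2/d},\qquad
\Big|\frac{\lambda_k(\cL)}{\lambda_k}-1\Big|\le C\Big(\frac km\Big)^{2/d}\quad(1\le k\le cm).
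\]
The lower bound holds for every nonnegative operator on a space of dimension $m$.
\end{corollary}

\begin{proof}
Weyl's law gives $\lambda_k\asymp k^{2/d}$ for $k\geq1$. The term $k=m$ of the supremum gives the lower bound, and (i) gives the upper bound. If $Cr^2(1+\lambda_k)\le1/2$, then (i) also gives $|\lambda_k(\cL)-\lambda_k|\le2Cr^2(1+\lambda_k)^2$.
\end{proof}

In this metric, landmark diffusion is thus within a constant factor of an oracle that returns the first $m$ eigenvalues exactly. To obtain $k$ eigenvalues with relative error $\eta\le1$, it is enough to use $Ck\eta^{-d/2}$ landmarks. Farthest point sampling gives $h\le Cm^{-1/d}$. Independent landmarks from any density bounded below give $h\lesssim(\log m/m)^{1/d}$ with high probability, and their density does not affect the limit.

\subsection{Kernel behavior with the landmark set}

Let $K\ge0$ be continuous, nonzero and exponentially decaying. Rescale it so that $K(|z|)$ is a probability density on $\R^d$ with identity covariance. If $T$ is the transition operator of the $(K,\alpha)$-scheme, its Laplacian is $(1-T)/\epsilon$.

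\begin{definition}
The $(K,\alpha)$-scheme is \emph{universally consistent} on $(M,\mu)$ if, for each $k$, the $k$-th eigenvalue of its Laplacian tends to $\lambda_k$ along every sequence of landmark sets and bandwidths with
\[
m\to\infty,\qquad h=\mathcal O(m^{-1/d}),\qquad \epsilon\asymp m^{-2/d},\qquad \deg>0 .
\]
\end{definition}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $M$ be the flat torus $(S^1)^d\subset\R^{2d}$ with the uniform measure. The $(K,\alpha)$-scheme is universally consistent on $M$ if and only if $K$ is Gaussian and $\alpha=1$. In that case it is universally consistent on every $(M,\mu)$.
\end{theorem}

The proof is in Appendix \ref{app:rigid}. The landmark sets on which the other schemes fail become uniformly distributed as $m\to\infty$, and $h/\sqrt\epsilon$ can be an arbitrarily small constant. In particular, Roseland can fail although its landmarks have the limiting density prescribed in \cite{SW}.

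\subsection{Idea of the analysis}

Consider flat space and the potential $\phi(x)=-\epsilon\log\big(\frac1m\sum_je^{-|x-y_j|^2/2\epsilon}\big)$, which lies between $0$ and $r^2$. Differentiation gives
\[
\E_x[y]-x=-\nabla\phi,\qquad \epsilon^{-1}\Cov_x(y,y)=\mathrm{Id}-\nabla^2\phi .
\]
For irregular landmarks the second quantity is far from the identity, so a pointwise expansion is of no use. However, both defects are derivatives of the small function $\phi$, and integration by parts moves these derivatives onto the test function. This produces third derivatives, which would spoil the estimate at high frequency. They cancel by Bochner's formula.

\section{Noise analysis under the manifold setup}\label{sec:noise}

As in \cite{SW}, we regard $\R^D$ as a subspace of $\R^q$, where $q$ may be arbitrarily large. The superscripts $\parallel$ and $\perp$ denote the components in $\R^D$ and in its orthogonal complement.

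\begin{assumption}[Noise model]\label{ass}
We observe $\tilde x_i=x_i+\xi_i$ for $i\le n$, and landmarks $\tilde y_1,\dots,\tilde y_m\in\R^q$, where $m\le n$ and $n\ge3$. The $x_i$ are i.i.d.\ with law $\mu$. The vectors $\xi_i$ and $\tilde y_j$ are deterministic.
\end{assumption}

By conditioning, this covers any joint law of noise and landmarks that is independent of $(x_i)$, such as landmarks taken from held-out data. Put $y_j=\tilde y_j^\parallel$, let $h$ be the fill distance of these points, and let $R$ evaluate a function at the point of $M$ nearest to $y_j$. Define
\[
\tau=\max_j\dist(y_j,M),\qquad
\delta=\frac12\max_{i,j,l}\Big||\xi_i^\perp-\tilde y_j^\perp|^2-|\xi_i^\perp-\tilde y_l^\perp|^2\Big|,
\]
and the \emph{noise level}
\[
\mathcal N=\max\Big\{\delta,\ \tau,\ \Big|\frac1n\sum_i\xi_i^\parallel\Big|,\ \log n\cdot\max_i|\xi_i^\parallel|^2\Big\}.
\]

\begin{theorem}[Robustness]\label{thm:noise}
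Under Assumption \ref{ass}, compute $Z$, $\hat\nu$ and $\hat\cL$ from $\tilde x_i$ and $\tilde y_j$, with a bandwidth $\epsilon\ge\max\{\mathcal N,\,h^2/\log n\}$. Put $r^2=5\epsilon\log n$ and
\[
\beta=(\log n)^{2+d/2}\Big(\epsilon+\frac1{\sqrt n}+\frac1{n\epsilon^{d/2}}\Big),
\]
and suppose $\beta\le c$. Then, with probability at least $1-n^{-2}$,
\[
\Err(\hat\cL)+\|(1+\hat\cL)^{-1}-\mathsf G_r\|\le C\beta,
\]
where $\mathsf G_r$ and the norm are defined with $\hat\nu$. On the same event, if $\beta\le c_k$, every unit eigenvector $v$ with eigenvalue $\lambda_k(\hat\cL)$ satisfies
\[
\|v-Ru\|_{\hat\nu}\le C_k\beta,\qquad \frac1n\sum_{i=1}^n|(Zv)_i-u(x_i)|^2\le C_k\beta
\]
for some unit eigenfunction $u$ with eigenvalue $\lambda_k$. No constant depends on $q$.
\end{theorem}

\begin{corollary}[Gaussian noise]\label{cor:gauss}
Let $m=\lceil n^{d/(d+2)}\rceil$ and $\tilde y_j=z_j+\eta_j$, where the $z_j\in M$ have fill distance at most $A(\log m/m)^{1/d}$. Let $\xi_i\sim N(0,\Sigma_i)$ and $\eta_j\sim N(0,\bar\Sigma)$ be independent of each other and of the clean data, with $\|\Sigma_i\|\le\sigma^2$ and $\|\bar\Sigma\|\le\bar\sigma^2$. Put
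\[
\mathsf s=\sigma^2+\bar\sigma+(\sigma+\bar\sigma)\bar\sigma\sqrt q,\qquad
\epsilon=C_1(\log n)^2\big(n^{-2/(d+2)}+\mathsf s\big),
\]
where $C_1$ is a large constant depending on $D$ and $A$. With probability at least $1-2n^{-2}$, and with $C$ depending also on $C_1$,
\[
\Err(\hat\cL)\le C(\log n)^{4+d/2}\big(n^{-2/(d+2)}+n^{-1/2}+\mathsf s\big).
\]
\end{corollary}

Both proofs are in Appendix \ref{app:noise}. With clean landmarks, $\mathsf s=\sigma^2$ for every $q$. Without noise, the rate is faster than $n^{-2/(d+4)}$ in every dimension. On a surface, $\sqrt n$ landmarks give the rate $n^{-1/2}$ up to logarithms.

\begin{remark}
The condition $\delta\le\epsilon$ is necessary up to a logarithm. Put half of the data on each of two parallel copies of $M$ at distance $\sqrt{2\delta}$, with the same landmarks on both copies. If $\delta\ge2\epsilon\log(1/\epsilon)$, the vector equal to $\pm1$ on the two copies shows that $\lambda_1(\hat\cL)\le4\epsilon$.
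\end{remark}

\section{Discussion and conclusion}\label{sec:disc}

For the Gaussian kernel with row normalization, landmark design reduces to covering the manifold. For the other schemes of Section \ref{sec:family}, at a bandwidth comparable to the spacing, the fine arrangement of the landmarks changes the limit.

The optimality in Corollary \ref{cor:opt} concerns the whole spectrum at rank $m$. A higher order method may approximate one fixed eigenvalue faster, and we do not claim that our rate in $n$ is minimax; see \cite{CD}. Our eigenvector bounds are in mean square, whereas those of \cite{SW} are uniform. They are of second order at the landmarks and of first order at the data points. Uniform bounds, manifolds with boundary and noise that depends on the clean points are not treated here.

\appendix

\section{Technical background for the proof}

\subsection{Some facts from differential geometry}

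Let $P_x$ be the orthogonal projection onto $T_xM$ and let $\mathcal B(x,r)$ be a geodesic ball. Fix a small $r_0\in(0,1]$, less than half the injectivity radius, such that the nearest point map $y\mapsto y^M$ is smooth within distance $2r_0$ of $M$. Note that $|y^M-x|\le2|y-x|$ for $x\in M$. Near $x$, the manifold is a graph over $T_xM$ with bounded second derivatives. Hence, if $y,y'$ are within distance $\tau\le r_0$ of $M$,
\begin{align}
|(1-P_x)(y-x)|&\le\tau+C|y-x|^2,\label{eq:normal}\\
|y-y'|&\le2|P_x(y-y')|+6\tau\qquad\text{if }|y-x|,|y'-x|\le3r_0.\label{eq:tangent}
\end{align}
We extend a function $f$ on $M$ to $\R^D$ by setting $\bar f(y)=f(y^M)$ within distance $r_0$ of $M$ and applying a fixed smooth cutoff further out. At $x\in M$, the gradient of $\bar f$ is $\nabla f$, and its Hessian $D^2\bar f$ restricts to $\nabla^2f$ on $T_xM$. We have $Rf=(\bar f(y_j))_j$.

\subsection{Band-limited functions}

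Put $\|f\|_s=\|(1+L)^{s/2}f\|_{L^2(\mu)}$. By elliptic regularity this is equivalent to the Sobolev norm of order $s$. Note that $\|f\|_1^2\le\|f\|_0\|f\|_2$. For $r\le1$, let $\cV_r$ be the span of the $u_k$ with $1+\lambda_k\le r^{-2}$, and let $\Pi$ be the orthogonal projection onto it. We use the maximal function of Peetre \cite{Pe},
\[
f_l^*(x)=\sup_{y\in\R^D}(1+|y-x|/r)^{-d}\sum_{i\le l}|D^i\bar f(y)|,\qquad x\in M.
\]

\begin{lemma}\label{lem:max}
For $f\in\cV_r$ and $l\le2$, we have $|\nabla f_l^*|\le(d/r)f_l^*$ almost everywhere, and
\[
\|f_l^*\|_0\le C\|f\|_l,\qquad \|f\|_{C^l}\le C(1+r^{1-d/2})\log(2/r)\,\|f\|_{l+1}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $f_l^*(x)\le(1+|x-x'|/r)^df_l^*(x')$. Let $\Psi=\sum_{i\le l}\sum_{s\le d}r^{2s}|\nabla^{i+s}f|^2$. Since $\|f\|_{l+s}\le r^{-s}\|f\|_l$, we have $\int\Psi\,dV\le C\|f\|_l^2$. The Sobolev inequality on a ball of radius $r$ gives
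\begin{equation}\label{eq:sob}
\sum_{i\le l}|\nabla^if(z)|^2\le Cr^{-d}\int_{\mathcal B(z,r)}\Psi\,dV .
\end{equation}
Apply this with $z=y^M$. For $x'\in\mathcal B(z,r)$ we have $1+|x'-x|/r\le2(1+|y-x|/r)$, so
\[
f_l^*(x)^2\le Cr^{-d}\int(1+|x'-x|/r)^{-2d}\,\Psi(x')\,dV(x').
\]
Integrating in $x$ proves the second claim. For the third, split $f$ into $\mathcal O(\log(2/r))$ pieces $f_\varrho$ with spectrum in $\varrho^{-2}/4<1+\lambda\le\varrho^{-2}$, where $\varrho\in[r/2,1]$ is dyadic. By \eqref{eq:sob} at scale $\varrho$, we have $\|f_\varrho\|_{C^l}\le C\varrho^{-d/2}\|f_\varrho\|_l\le C\varrho^{1-d/2}\|f\|_{l+1}$.
\end{proof}

\subsection{Concentration of quadratic forms}

The next lemma is the matrix Bernstein inequality \cite[Theorem 1.4]{Tr}, applied to centered matrices of norm at most $B$ and total variance at most $nB$.

\begin{lemma}\label{lem:bern}
Let $Q$ be a positive definite quadratic form in dimension $N$. Let $Q_1,\dots,Q_n$ be independent random forms with $0\le Q_i\le BQ$ and $\frac1n\sum_i\E Q_i\le Q$. For $0<\vartheta\le1$, with probability at least $1-2Ne^{-n\vartheta^2/(3B)}$, we have $|\frac1n\sum_i(Q_i-\E Q_i)(v)|\le\vartheta Q(v)$ for all $v$.
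\end{lemma}

\subsection{A criterion for spectral convergence}

The following lemma uses the energy argument familiar from finite elements \cite{SF}. Let $\cL\ge0$ be self-adjoint on $(\R^m,\langle\cdot,\cdot\rangle_\nu)$. Put $\cA(v,v')=\langle(1+\cL)v,v'\rangle_\nu$, with norm $\|\cdot\|_\cA$. Given linear maps $R:\cV_r\to\R^m$ and $S:\R^m\to\cV_r$, put $\cM(f,f')=\langle Rf,Rf'\rangle_\nu-\langle f,f'\rangle$.

\begin{lemma}\label{lem:abs}
Let $\beta\ge r^2$. Suppose that, for all $f,f'\in\cV_r$ and $v\in\R^m$,
\begin{gather}
\|Rf\|_\nu\le C\|f\|_0,\qquad\|v-RSv\|_\nu\le C\sqrt\beta\,\|v\|_\cA,\tag{H1}\\
|\cA(Rf,v)-\langle(1+L)f,Sv\rangle|\le C\sqrt\beta\,\|f\|_2\|v\|_\cA,\tag{H2}\\
|\cA(Rf,Rf)-\|f\|_1^2|\le C\beta\|f\|_2^2,\tag{H3}\\
|\cM(f,f)|\le C\beta\|f\|_0\|f\|_2,\tag{H4}\\
|\cM(f,f')|\le C\sqrt\beta\,(\|f\|_1\|f'\|_0+\|f\|_0\|f'\|_1)+C\beta\|f\|_1\|f'\|_1.\tag{H5}
\end{gather}
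Then $\Err(\cL)+\|(1+\cL)^{-1}-\mathsf G_r\|\le C\beta$, and Theorem \ref{thm:main}(iii) holds with $\beta$ in place of $r^2$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the resolvent.} Let $G=(1+L)^{-1}$ on $\cV_r$, so that $\mathsf G_r=RGR^*$. Take a unit vector $b$ and set $f=GR^*b$ and $e=(1+\cL)^{-1}b-Rf$. By (H1), $\|f\|_2\le C$. Since $\langle(1+L)f,Sv\rangle=\langle b,RSv\rangle_\nu$,
\[
\cA(e,v)=\langle b,v-RSv\rangle_\nu-\big[\cA(Rf,v)-\langle(1+L)f,Sv\rangle\big].
\]
Taking $v=e$ and using (H1) and (H2) gives $\cA(e,e)\le C\beta$. Since $\langle b,Rf\rangle_\nu=\|f\|_1^2$, expanding the square gives
\[
\cA(e,e)=\big\langle b,\big((1+\cL)^{-1}-\mathsf G_r\big)b\big\rangle_\nu+\cA(Rf,Rf)-\|f\|_1^2 .
\]
The operator here is self-adjoint, so (H3) proves the resolvent bound.

\textbf{Step 2: eigenvalues.} Let $\theta_0\ge\theta_1\ge\cdots$ be the eigenvalues of $\mathsf G_r$, followed by zeros. Fix $k$ and put $\Lambda=1+\lambda_k$. By Step 1 and Weyl's inequality, it suffices to show $|\theta_k-\Lambda^{-1}|\le C\beta$. If $k\ge\dim\cV_r$, then $\theta_k=0$ and $\Lambda^{-1}<r^2$. Otherwise $\theta_k$ is the corresponding min-max value of $\|Rf\|_\nu^2/\|f\|_1^2$ on $\cV_r$.

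On the span of $u_0,\dots,u_k$, (H4) gives $\|Rf\|_\nu^2\ge(1-C\beta\Lambda)\|f\|_0^2$, and $\|f\|_1^2\le\Lambda\|f\|_0^2$. Thus $\theta_k\ge\Lambda^{-1}-C\beta$.

Now let $f\perp u_0,\dots,u_{k-1}$. Write $f=f'+f''$, where $f'$ has spectrum in $\Lambda\le1+\lambda\le2\Lambda$ and $f''$ has spectrum in $1+\lambda>2\Lambda$. By (H4) and (H5),
\begin{align*}
\cM(f,f)=\cM(f',f')+\cM(f'',f+f')&\le C\beta\|f\|_1^2+C\sqrt{\beta/\Lambda}\,\|f''\|_1\|f\|_1\\
&\le C\beta\|f\|_1^2+\|f''\|_1^2/(2\Lambda).
\end{align*}
Adding $\|f\|_0^2\le\|f'\|_1^2/\Lambda+\|f''\|_1^2/(2\Lambda)$ gives $\|Rf\|_\nu^2\le(\Lambda^{-1}+C\beta)\|f\|_1^2$. Thus $\theta_k\le\Lambda^{-1}+C\beta$.

\textbf{Step 3: eigenvectors.} Let $\beta\le c_k$, so that the eigenspace $U$ of $\lambda_k$ lies in $\cV_r$. For a unit $u\in U$ we have $(\mathsf G_r-\Lambda^{-1})Ru=RG(R^*R-1)u$. Polarizing (H4) in the norm $\|\cdot\|_2$ gives
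\[
|\langle G(R^*R-1)u,f\rangle|=|\cM(u,Gf)|\le C_k\beta\|f\|_0 .
\]
Hence $\|((1+\cL)^{-1}-\Lambda^{-1})Ru\|_\nu\le C_k\beta$, and $|\|Ru\|_\nu-1|\le C_k\beta$. By Step 2, exactly $\dim U$ eigenvalues of $(1+\cL)^{-1}$ are within $C\beta$ of $\Lambda^{-1}$, and the others are at distance at least $1/C_k$. So $Ru$ is within $C_k\beta$ of the span of the corresponding eigenvectors. This span has the same dimension as $RU$, which proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:main} -- spectral convergence}\label{app:main}

We work in the generality needed for noisy data. Fix $\epsilon>0$, $r\le r_0$ and points $y_j\in\R^D$ within distance $\tau\le\sqrt\epsilon$ of $M$. A \emph{rule} consists of a positive probability vector $w\in\R^m$ and a shift $\zeta\in\R^D$. For $x\in M$ it defines
\[
c_j(x)=\tfrac12|x+\zeta-y_j|^2,\qquad \phi=-\epsilon\log\sum_jw_je^{-c_j/\epsilon}\ge0,\qquad \pi_j=w_je^{(\phi-c_j)/\epsilon}.
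\]
The rule is \emph{admissible} if $|\zeta|^2\le\epsilon$ and $\phi+\epsilon\le r^2$ on $M$. We define the forms by \eqref{eq:forms} and write
\[
\cA=\cE+\langle\cdot,\cdot\rangle_\nu,\qquad Iv(x)=\E_xv,\qquad s_j=|y_j-x|,\qquad t_j=P_x(y_j-x).
\]

\subsection{Facts for a single admissible rule}

\begin{lemma}\label{lem:id}
For every $a>0$, we have $\E_x[s^a1_{s>3r}]\le C_a\epsilon^{a/2}$ and $\E_xs^a\le C_ar^a$. For smooth functions $\psi_j$ on $M$,
\begin{equation}\label{eq:grad}
\nabla\E_x\psi=\E_x\nabla\psi+\epsilon^{-1}\Cov_x(t,\psi).
\end{equation}
Moreover,
\begin{equation}\label{eq:pot}
\E_xt=P_x\zeta-\nabla\phi,\qquad|\nabla\phi|\le Cr,\qquad
\Theta:=\epsilon^{-1}\Cov_x(t,t)\le C\,\mathrm{Id}-\nabla^2\phi .
\end{equation}
\end{lemma}

\begin{proof}
Since $\sum_jw_j=1$, the indices with $c_j-\phi\ge\epsilon z$ have total probability at most $e^{-z}$. Also $s_j^2\le4c_j+2\epsilon\le4(c_j-\phi)+4r^2$. So $s_j>3r$ implies $s_j^2\le8(c_j-\phi)$, and the moment bounds follow. Next, $\nabla c_j=P_x\zeta-t_j$ and $\nabla\phi=\E_x\nabla c$. Hence $\nabla\pi_j=\epsilon^{-1}\pi_j(t_j-\E_xt)$. This gives \eqref{eq:grad} and the first two claims in \eqref{eq:pot}. Differentiating again gives $\nabla^2\phi=\E_x\nabla^2c-\Theta$, and $\nabla^2c_j$ is bounded.
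\end{proof}

For $f\in\cV_r$, define the Taylor remainder $g$ by
\begin{equation}\label{eq:taylor}
(Rf)_j=f(x)+\nabla f(x)\cdot t_j+g_j(x).
\end{equation}

\begin{lemma}\label{lem:taylor}
For $f\in\cV_r$, we have $\|\E_xg\|_0\le Cr^2\|f\|_2$ and
\[
\int\E_x|Rf-f(x)|^2\,d\mu\le Cr^2\|f\|_1^2,\qquad \frac1\epsilon\int\Var_xg\,d\mu\le Cr^2\|f\|_2^2 .
\]
\end{lemma}

\begin{proof}
Taylor's formula for $\bar f$ gives
\[
|(Rf)_j-f(x)|\le f_1^*(x)s_j(1+s_j/r)^d,\qquad|g_j(x)|\le f_2^*(x)s_j^2(1+s_j/r)^d .
\]
With Lemmas \ref{lem:max} and \ref{lem:id}, this proves the first two bounds.

For the third, write $\Var_xg=\frac12\sum_{j,l}\pi_j\pi_l(g_j-g_l)^2$. By Lemma \ref{lem:id}, the pairs with $\max(s_j,s_l)>3r$ contribute at most $C\epsilon^2(f_2^*)^2$. On the Euclidean ball of radius $3r$ about $x$, the function $y\mapsto\bar f(y)-\nabla f(x)\cdot y$ has gradient at most $Crf_2^*(x)$. So for the remaining pairs, \eqref{eq:tangent} gives $|g_j-g_l|\le Crf_2^*\,(|t_j-t_l|+\tau)$. Since $\tau^2\le\epsilon\le r^2$,
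\[
\epsilon^{-1}\Var_xg\le Cr^2(f_2^*)^2(1+\tr\Theta).
\]
There is no pointwise bound on $\tr\Theta$ that is uniform in $\epsilon$. However, \eqref{eq:pot} and Lemma \ref{lem:max} give
\[
\int(f_2^*)^2\tr\Theta\,dV\le C\int(f_2^*)^2\,dV+\int\nabla(f_2^*)^2\cdot\nabla\phi\,dV\le C\int(f_2^*)^2\,dV\le C\|f\|_2^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:smooth}
For all $v\in\R^m$, we have $\|\Pi Iv\|_1+r^{-1}\|Iv-\Pi Iv\|_0\le C\|v\|_\cA$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a unit speed geodesic. Integrating \eqref{eq:pot} along it gives
\[
\int_0^r\Theta(\dot\gamma,\dot\gamma)\,da\le Cr+2\max|\nabla\phi|\le Cr .
\]
By \eqref{eq:grad}, $|\dot\gamma\cdot\nabla Iv|^2\le\Theta(\dot\gamma,\dot\gamma)\,\epsilon^{-1}\Var_\gamma v$. So for $0\le b\le r$, the Cauchy--Schwarz inequality gives
\[
|Iv(\gamma(b))-Iv(\gamma(0))|^2\le Cr\int_0^r\epsilon^{-1}\Var_{\gamma(a)}v\,da .
\]
Integrate over the unit tangent bundle, whose Liouville measure is preserved by the geodesic flow. In polar coordinates this gives
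\begin{equation}\label{eq:transl}
r^{-d}\int_M\int_{\mathcal B(x,r)}|Iv(x')-Iv(x)|^2\,dV(x')\,dV(x)\le Cr^2\cE(v,v).
\end{equation}
Take a smooth kernel $\omega(x,x')$, supported where $x'\in\mathcal B(x,r)$, with integral one in $x'$ and $|\omega|+r|\nabla_x\omega|\le Cr^{-d}$. Let $F(x)=\int\omega(x,x')Iv(x')\,dV(x')$. Then $F-Iv$ and $\nabla F$ are the integrals of $Iv(x')-Iv(x)$ against $\omega$ and $\nabla_x\omega$. By \eqref{eq:transl} and $\|Iv\|_0\le\|v\|_\nu$,
\[
r^{-1}\|F-Iv\|_0+\|F\|_1\le C\|v\|_\cA .
\]
The left side bounds both $\|\Pi Iv\|_1$ and $r^{-1}\|Iv-\Pi Iv\|_0$, by the definition of $\Pi$.
\end{proof}

\subsection{Verification of the criterion}

\begin{proposition}\label{prop}
Let $(w^i,\zeta_i)$, $i\le n$, be admissible rules such that
\begin{equation}\label{eq:overlap}
\sum_j\min\{\pi_j^i(x),\pi_j^{i'}(x)\}\ge c\qquad\text{for all }x,i,i'.
\end{equation}
Let $\nu,\cE,\cA,I,\bar\zeta$ be the averages of $\nu^i,\cE^i,\cA^i,I^i,\zeta_i$, and let $S=\Pi I$. Then (H1)--(H5) hold with $\beta=r^2+\tau+|\bar\zeta|$.
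\end{proposition}

\begin{proof}
\textbf{Step 1: (H1) and (H5).} Draw $i$ uniformly, $x$ from $\mu$, and $j$ from $\pi^i(x)$. In $L^2$ of this probability space, $v_j$ has norm $\|v\|_\nu$ and $f(x)$ has norm $\|f\|_0$. By Lemma \ref{lem:taylor}, the distance between $(Rf)_j$ and $f(x)$ is at most $Cr\|f\|_1\le C\|f\|_0$. This proves the first half of (H1), and (H5).

For the second half, decompose $v_j-(RSv)_j$ as
\[
[v_j-I^iv(x)]+[I^iv(x)-Iv(x)]+[Iv(x)-Sv(x)]+[Sv(x)-(RSv)_j].
\]
The first term has squared norm $\epsilon\cE(v,v)$. For the second, multiply the inequality $|I^iv-I^{i'}v|^2\le2|v_j-I^iv|^2+2|v_j-I^{i'}v|^2$ by $\min\{\pi_j^i,\pi_j^{i'}\}$ and sum over $j$. By \eqref{eq:overlap},
\[
|I^iv-I^{i'}v|^2\le C(\Var^i_xv+\Var^{i'}_xv),
\]
so its squared norm is at most $C\epsilon\cE(v,v)$. Lemma \ref{lem:smooth} passes to averages by convexity, and bounds the norms of the last two terms by $Cr\|v\|_\cA$.

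In the remaining steps we compute for one rule and then average.

\textbf{Step 2: (H2).} By \eqref{eq:taylor}, \eqref{eq:grad} and integration by parts,
\begin{equation}\label{eq:key}
\cE(Rf,v)=\langle Lf,Iv\rangle+\frac1\epsilon\int\Cov_x(g,v)\,d\mu .
\end{equation}
Also $\langle Rf,v\rangle_\nu=\langle f,Iv\rangle+\int\E_x[(Rf-f(x))v]\,d\mu$. By Lemma \ref{lem:taylor}, both integrals are at most $Cr\|f\|_2\|v\|_\cA$ in absolute value. Since $(1+L)f\in\cV_r$, we may replace $Iv$ by $\Pi Iv$. This proves (H2).

\textbf{Step 3: (H3).} Differentiating \eqref{eq:taylor} gives $\nabla g_j=-P_xD^2\bar f(x)(y_j-x)$. So by \eqref{eq:taylor} and \eqref{eq:grad},
\[
\epsilon^{-1}\Cov_x(g,Rf)=\epsilon^{-1}\Var_xg+\nabla f\cdot\nabla\E_xg+D^2\bar f\big(\nabla f,\E_x[y-x]\big).
\]
By \eqref{eq:normal}, the last term is $\nabla^2f(\nabla f,\E_xt)+\mathcal O\big((\tau+r^2)(f_2^*)^2\big)$. Now take $v=Rf$ in \eqref{eq:key}, and use $IRf=f+\nabla f\cdot\E_xt+\E_xg$. With the vector field $X=(Lf)\nabla f+\frac12\nabla|\nabla f|^2$, we obtain
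\begin{align*}
\cE(Rf,Rf)-\langle Lf,f\rangle={}&\int X\cdot\E_xt\,d\mu+2\langle Lf,\E_xg\rangle+\frac1\epsilon\int\Var_xg\,d\mu\\
&+\mathcal O\big((\tau+r^2)\|f\|_2^2\big).
\end{align*}
The second and third terms are $\mathcal O(r^2\|f\|_2^2)$ by Lemma \ref{lem:taylor}. By \eqref{eq:pot}, the first is
\begin{equation}\label{eq:parts}
\int X\cdot\E_xt\,d\mu=\zeta\cdot\int X\,d\mu+\int\phi\operatorname{div}(pX)\,dV .
\end{equation}
Bochner's formula states that
\[
\operatorname{div}\big(\tfrac12\nabla|\nabla f|^2-\Delta f\,\nabla f\big)=|\nabla^2f|^2-(\Delta f)^2+\operatorname{Ric}(\nabla f,\nabla f).
\]
So $\operatorname{div}(pX)$ contains no third derivative of $f$, and its $L^1$ norm is at most $C\|f\|_2^2$. Since $0\le\phi\le r^2$, the last integral in \eqref{eq:parts} is $\mathcal O(r^2\|f\|_2^2)$. The field $X$ does not depend on the rule, so the term with $\zeta$ averages to $\mathcal O(|\bar\zeta|\|f\|_2^2)$. Together with (H4), this proves (H3).

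\textbf{Step 4: (H4).} By \eqref{eq:taylor},
\[
\cM(f,f)=\int\nabla(f^2)\cdot\E_xt\,d\mu+2\langle f,\E_xg\rangle+\int\E_x|Rf-f(x)|^2\,d\mu .
\]
The last two terms are $\mathcal O(r^2\|f\|_0\|f\|_2)$ by Lemma \ref{lem:taylor}. For the first, use \eqref{eq:parts} with $X=\nabla(f^2)$. Both $X$ and $\operatorname{div}(pX)$ now have $L^1$ norm at most $C\|f\|_0\|f\|_2$, and averaging gives (H4).
\end{proof}

\subsection{End of the proof}

Take the single rule $w_j=1/m$, $\zeta=0$, with $\tau=0$. It gives \eqref{eq:pi}, and it is admissible because $\phi\le h^2/2+\epsilon\log m$. If $r\le r_0$, Proposition \ref{prop} and Lemma \ref{lem:abs} prove (i)--(iii). If $r>r_0$, then (i) holds because $\Err(\cL)\le1$. \qed

\section{Proof of Theorem \ref{thm:rigid} -- rigidity}\label{app:rigid}

The walks on the data and on the landmarks have the same nonzero eigenvalues. So the Gaussian scheme with $\alpha=1$ is universally consistent by Theorem \ref{thm:main}. For the converse we use periodic landmarks and the Bloch wave method \cite{BLP}.

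\textbf{Step 1: the effective diffusivity.} Let $\kappa(z)=K(|z|)$ on $\R^d$ and fix $\theta>0$. Let $w$ be a measure on $\R^d$ with period $2\pi/\theta$ in each coordinate, such that $\deg=\kappa*w$ is bounded below. The walk $X\to Y\to X'$ with landmark measure $w$ has transition density
\[
T(x,x')=\frac{\deg(x')^{-\alpha}}{\deg(x)}\int\frac{\kappa(x-y)\kappa(x'-y)}{(\kappa*\deg^{-\alpha})(y)}\,w(dy).
\]
It is reversible for $\deg^{1-\alpha}dx$. In this appendix, expectations and inner products refer to that measure, normalized on a period cell. On periodic functions define
\[
A_lg(x)=\int T(x,x')(x_1'-x_1)^lg(x')\,dx',\qquad F=A_11 .
\]
By reversibility, $A_0$ is self-adjoint and $A_1$ is skew-adjoint, so $F$ has mean zero. When $1$ is a simple eigenvalue of $A_0$, put
\[
\varkappa=\tfrac12\E(X_1'-X_1)^2-\langle F,(1-A_0)^{-1}F\rangle .
\]
On functions $e^{i\sqrt\epsilon x_1}g(x)$ with $g$ periodic, $T$ acts on $g$ as the self-adjoint operator $A_0+i\sqrt\epsilon A_1-\frac\epsilon2A_2+\mathcal O(\epsilon^{3/2})$. By second order perturbation of a simple eigenvalue, it has an eigenvalue
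\begin{equation}\label{eq:bloch}
1-\epsilon\varkappa+\mathcal O(\epsilon^{3/2}).
\end{equation}

The density $T$ decays exponentially in $|x-x'|$. It changes continuously in the uniform norm under weak convergence of $w$, since $\kappa$ is continuous. It also does so under uniform convergence of even kernels with a common exponential bound. In both cases the operators $A_l$ converge in norm. Hence the spectral gap of $A_0$ persists, $\varkappa$ converges, and the error in \eqref{eq:bloch} is uniform.

\textbf{Step 2: a small modulation.} Let $\chi=\chi(\theta)=\int\kappa(z)\cos(\theta z_1)\,dz$ and take $w=(1+b\cos\theta y_1)\,dy$ with $b$ small. At $b=0$, the operator $A_0$ has eigenvalues $\chi(\theta|l|)^2$, $l\in\mathbb Z^d$, so it has a spectral gap. We have $\deg=1+b\chi\cos\theta x_1$. Writing a bar for the average over a period,
\[
\E(Y_1-X_1)^2=\frac{\overline{\deg^{-\alpha}(1-b\chi''\cos\theta x_1)}}{\overline{\deg^{1-\alpha}}}=1+\frac{b^2}2\alpha(\chi^2+\chi\chi'')+\mathcal O(b^3).
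\]
Up to $\mathcal O(b^2)$, the two half steps have means
\[
\E[Y_1-X_1\mid X]=b\chi'\sin\theta X_1,\qquad\E[X_1'-Y_1\mid Y]=-\alpha b\chi\chi'\sin\theta Y_1 .
\]
Therefore $F=b\chi'(1-\alpha\chi^2)\sin\theta x_1+\mathcal O(b^2)$, and
\[
\langle F,(1-A_0)^{-1}F\rangle=\frac{b^2}2\,\frac{\chi'^2(1-\alpha\chi^2)^2}{1-\chi^2}+\mathcal O(b^3).
\]
Given $Y$, the displacements $X-Y$ and $X'-Y$ are independent with the same law. So
\[
\tfrac12\E(X_1'-X_1)^2=\E(Y_1-X_1)^2-\frac{b^2}2\alpha^2\chi^2\chi'^2+\mathcal O(b^3).
\]
Combining these formulas gives $\varkappa=1+\frac12b^2\Gamma(\theta)+\mathcal O(b^3)$, where
\[
\Gamma=\alpha(\chi^2+\chi\chi'')-\chi'^2-(1-\alpha)^2\frac{\chi^2\chi'^2}{1-\chi^2}.
\]

Suppose that $\Gamma$ vanishes identically. Since $\chi=1-\theta^2/2+\mathcal O(\theta^4)$, we have $\Gamma(0+)=-(1-\alpha)^2$, so $\alpha=1$. The equation then reads $(\log\chi)''=-1$ as long as $\chi>0$. Hence $\chi=e^{-\theta^2/2}$, and since $\kappa$ is radial, it is Gaussian.

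\textbf{Step 3: the counterexample.} For any other pair $(K,\alpha)$, choose $\theta$ with $\Gamma(\theta)\ne0$, and then $b$ with $0<|\varkappa-1|<1/2$. By Step 1, this remains true when $w$ is replaced by a sufficiently close periodic measure with finitely many equal atoms per cell. Fix such a pattern. For an integer $N$, put $\sqrt\epsilon=\theta/N$ and scale the pattern by $\sqrt\epsilon$. This gives landmarks on $M=(\R/2\pi\mathbb Z)^d$ with $m\asymp N^d$ and $h\asymp\sqrt\epsilon$.

After rescaling by $\epsilon^{-1/2}$, the walk on $M$ is the projection of the walk on $\R^d$ with kernel
\[
\kappa_N(z)=K\Big(\Big[\frac4\epsilon\sum_{l=1}^d\sin^2\frac{\sqrt\epsilon z_l}2\Big]^{1/2}\Big)\,1\{\sqrt\epsilon z\in(-\pi,\pi]^d\}.
\]
These kernels converge uniformly to $\kappa$ with a common exponential bound. In particular $\deg>0$ for large $N$. The functions $e^{i\sqrt\epsilon x_1}g(x)$ are well defined on the rescaled torus. So by \eqref{eq:bloch}, the Laplacian of the scheme has an eigenvalue tending to $\varkappa$, which is not an integer. The $\lambda_k$ are integers tending to infinity, so the scheme is not universally consistent. \qed

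\section{Proof of Theorem \ref{thm:noise} -- robustness}\label{app:noise}

Since $\beta$ is small, we have $r\le r_0$ and $\epsilon^{d/2}\ge1/n$. Put $\ell=\sqrt{\epsilon/\log n}$.

\textbf{Step 1: the noise changes the rule.} We have
\[
|\tilde x_i-\tilde y_j|^2=|x_i+\xi_i^\parallel-y_j|^2+|\xi_i^\perp-\tilde y_j^\perp|^2 .
\]
Hence $Z_{ij}=\pi_j^i(x_i)$ exactly, for the rule with $\zeta_i=\xi_i^\parallel$ and $w_j^i\propto e^{-|\xi_i^\perp-\tilde y_j^\perp|^2/2\epsilon}$. Since $\mathcal N\le\epsilon$, we have $|\zeta_i|\le\ell$ and $(em)^{-1}\le w_j^i\le e/m$. So
\[
\phi^i+\epsilon\le h^2+\ell^2+\epsilon(2+\log m)\le r^2,
\]
and every rule is admissible. Let $\nu$ and $\cA$ be the averages over $i$. They are the expectations of $\hat\nu$ and of the form $\hat\cA$ of $1+\hat\cL$.

\textbf{Step 2: comparison of the rules.} Fix $x\in M$ and let $J=\{j:|y_j-x|\le5r\}$. For $x'\in\mathcal B(x,\ell)$ and $j\notin J$, we have $c_j^i(x')-\phi^i(x')\ge3r^2$. So
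\begin{equation}\label{eq:far}
\sum_{j\notin J}\pi_j^i(x')\le n^{-15}.
\end{equation}
For $j\in J$, we have $|c_j^i(x)-c_j^{i'}(x')|\le C\ell r\le C\epsilon$. Thus the unnormalized weights $w_je^{-c_j/\epsilon}$ of $(i,x)$ and $(i',x')$ are comparable on $J$. By \eqref{eq:far}, $J$ carries at least half of each normalizing sum. Therefore
\begin{equation}\label{eq:near}
\pi_j^i(x)\le C\pi_j^{i'}(x')\qquad\text{for all }j\in J,\ x'\in\mathcal B(x,\ell),\ i,i'.
\end{equation}
Taking $x'=x$ proves \eqref{eq:overlap}. Since $\tau+|\bar\zeta|\le2\epsilon$, Proposition \ref{prop} gives (H1)--(H5) for $\nu$ and $\cA$, with $r^2$ in place of $\beta$.

\textbf{Step 3: the contribution of one sample.} Put $Q^i_x(v)=\E^i_xv^2+\epsilon^{-1}\Var_x^iv$, so that $\hat\cA(v,v)=\frac1n\sum_iQ^i_{x_i}(v)$. On $\mathcal B(y_j^M,\sqrt\epsilon)$ we have $c_j^i\le5\epsilon$. Since $\phi^i\ge0$, it follows that $\nu_j\ge c\epsilon^{d/2}/m\ge cn^{-2}$, and so $\max_jv_j^2\le Cn^2\|v\|_\nu^2$.

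Write the variance as a sum over pairs. By \eqref{eq:far} and $\epsilon\ge n^{-2}$, the terms of $Q_x^i(v)$ with an index outside $J$ total at most $C\|v\|_\nu^2$. To the other terms apply \eqref{eq:near}, and average over $x'\in\mathcal B(x,\ell)$ and $i'$. This gives
\begin{equation}\label{eq:lev1}
\E_x^iv^2\le B_1\|v\|_\nu^2,\qquad Q_x^i(v)\le B_1\|v\|_\cA^2,\qquad B_1=C\ell^{-d}.
\end{equation}
For $f\in\cV_r$, Lemma \ref{lem:id} gives $\Var_x^i(Rf)\le Cr^2\|f\|_{C^1}^2$. So by Lemma \ref{lem:max},
\begin{equation}\label{eq:lev2}
\E_x^i(Rf)^2\le B_2\|f\|_1^2,\qquad Q_x^i(Rf)\le B_2\|f\|_2^2,\qquad B_2=C(1+r^{2-d})(\log n)^3 .
\end{equation}
By (H1) and (H3), the averages of these two forms over $i$ and $x$ are at most $C\|f\|_1^2$ and $C\|f\|_2^2$.

\textbf{Step 4: concentration.} Apply Lemma \ref{lem:bern} to the four forms in \eqref{eq:lev1} and \eqref{eq:lev2}. The dimensions are $m\le n$ and $\dim\cV_r\le Cr^{-d}\le Cn$. Take $\vartheta_a=C\sqrt{B_a\log n/n}$ for $a=1,2$. Then
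\[
\vartheta_1^2\le\frac{C(\log n)^{1+d/2}}{n\epsilon^{d/2}}\le C\beta,\qquad
\vartheta_2\le C(\log n)^2\Big(\frac1{\sqrt n}+\sqrt{\frac{\epsilon}{n\epsilon^{d/2}}}\Big)\le C\beta .
\]
In particular both are at most $1/2$. With probability at least $1-n^{-2}$, for all $v\in\R^m$ and $f\in\cV_r$,
\begin{align*}
\big|\|v\|_{\hat\nu}^2-\|v\|_\nu^2\big|&\le\vartheta_1\|v\|_\nu^2,&|(\hat\cA-\cA)(v,v)|&\le\vartheta_1\|v\|_\cA^2,\\
\big|\|Rf\|_{\hat\nu}^2-\|Rf\|_\nu^2\big|&\le C\vartheta_2\|f\|_1^2,&|(\hat\cA-\cA)(Rf,Rf)|&\le C\vartheta_2\|f\|_2^2 .
\end{align*}
Polarization gives the corresponding bilinear bounds. The first line makes the empirical norms equivalent to their expectations, so (H1) holds for $\hat\nu$ and $\hat\cA$, with the same $S$. It changes the left side of (H2) by at most $C\vartheta_1\|f\|_2\|v\|_\cA$. The second line transfers (H3)--(H5). Since $r^2\le5\beta$, Lemma \ref{lem:abs} applies to $\hat\cL$ with $5\beta$, and proves all claims except the last. For that one, Jensen's inequality and Lemma \ref{lem:id} give
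\[
\frac1n\sum_i|(Zv)_i-u(x_i)|^2\le2\|v-Ru\|_{\hat\nu}^2+\frac2n\sum_i\E^i_{x_i}|Ru-u(x_i)|^2\le C_k(\beta^2+r^2).\qquad\qed
\]

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
Each of $\xi_i^\perp\cdot\eta_j^\perp$ and $|\eta_j^\perp|^2-\E|\eta_j^\perp|^2$ is, after diagonalization, a sum of at most $q$ independent centered subexponential variables, of scale $\sigma\bar\sigma$ and $\bar\sigma^2$ respectively. The terms $|\xi_i^\perp|^2$ and $\E|\eta_j^\perp|^2$ cancel in $\delta$. By Bernstein's inequality, Gaussian tail bounds in $\R^D$ and a union bound, with probability at least $1-n^{-2}$,
\begin{gather*}
\delta\le C(\sigma+\bar\sigma)\bar\sigma\sqrt q\log n,\qquad \tau\le\max_j|\eta_j^\parallel|\le C\bar\sigma\sqrt{\log n},\\
\max_i|\xi_i^\parallel|\le C\sigma\sqrt{\log n},\qquad\Big|\frac1n\sum_i\xi_i^\parallel\Big|\le C\sigma\sqrt{\frac{\log n}n}\le C\Big(\sigma^2+\frac1n\Big)\sqrt{\log n}.
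\end{gather*}
The fill distance grows by at most $\max_j|\eta_j^\parallel|$. So for large $C_1$ we have $\epsilon\ge\max\{\mathcal N,h^2/\log n\}$. Condition on the noise and apply Theorem \ref{thm:noise}. If $\beta>c$, the bound holds because $\Err(\hat\cL)\le1$.
\end{proof}

\end{document}
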